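# Identity Tests for High-dimensional Covariance Matrix that are Valid for Every Null Population

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the price of dropping every distributional assumption from the null hypothesis $\Sigma=\mathrm I_p$, for i.i.d. centered observations with $p/n\to c<\infty$. Any test of size $\alpha$ under normality can be replaced by a test of $n+o(n)$ observations with two properties. Its finite-sample level is at most $\Psi_c(\alpha)=\sup_{\delta\ge0}e^{-\delta}\overline\Phi(z_\alpha-\delta\sqrt{c/2})$ under every population with identity covariance. Its power is asymptotically no smaller, uniformly over all normal alternatives with $\Sigma\succeq\mathrm I_p$. The level $\Psi_c(\alpha)$ cannot be lowered in general. It equals $\alpha$ exactly when $c$ is at most an explicit constant, which is $0.470$ at the 5% level. For one subcritical spike we find when the normal power envelope is attained at no cost. These are existence results, and the tests are not computationally efficient.

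**Keywords:** Identity test; Sphericity test; High-dimensional covariance matrix; Distribution-free level; Power envelope; Spiked model.

## 1. Introduction

Covariance tests are often applied to data with about as many variables as observations, where a model for the joint distribution is difficult to check. It is then important to know how much of their power comes from the model.

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^p$ with mean zero and covariance matrix $\Sigma$. The two classical hypotheses are:

1) Sphericity,
$$H_{0a}:\ \Sigma=\sigma^2\mathrm I_p\ \text{ for some }\sigma>0;\tag{1}$$

2) Identity,
$$H_{0b}:\ \Sigma=\mathrm I_p.\tag{2}$$

For normal populations, Ledoit and Wolf (2002), Srivastava (2005) and Fisher (2012) constructed tests from spectral moments. Chen et al. (2010) and Wang and Yao (2013) replaced normality by linear models whose components are independent or have factorizing moments. Yuan et al. (2021) used four spectral moments in the independent component model, seeking both validity for general populations and high power against spikes. Yin and Zhou (2026) allow dependent coordinates under further moment conditions. All these calibrations are asymptotic, and all assume more than (1) or (2) states.

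Optimal power has mainly been studied under normality. Onatski et al. (2013) found the power envelope for a subcritical spike. Cai and Ma (2013) and Hansen et al. (2026) studied Frobenius-norm tests, while Berthet and Rigollet (2013) and Perry et al. (2018) treated structured spikes.

We ask whether the two aims of Yuan et al. (2021) are compatible in their strongest form. Can a test keep its level under *every* population satisfying (2), and still match *every* test that assumes normality? We compare powers at normal alternatives with $\Sigma\succeq\mathrm I_p$, and allow $o(n)$ additional observations. Write $\overline\Phi=1-\Phi$ for the normal tail and $z_\alpha=\overline\Phi^{-1}(\alpha)$. When $p/n\to c$, the answer is yes if and only if
$$c\le c^*(\alpha):=\frac{2\alpha^2}{\Phi'(z_\alpha)^2}.\tag{3}$$
For larger $c$, including $p>n$, we find the exact increase in level that is required.

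The closest earlier result known to us is that of Romano and Wolf (2000), who combined finite-sample validity with asymptotic efficiency for the mean of a bounded scalar variable. Our obstructions use the contamination idea of Bahadur and Savage (1956). We also use the idea of replicating a payoff by fair bets (Shafer and Vovk (2001)), and tests based on nonnegative supermartingales (Waudby-Smith and Ramdas (2024); for matrices, Wang and Ramdas (2024)). In proportional dimension the required bets can lose more than the available capital, so a supermartingale argument alone is insufficient. The main new step controls these losses by using the i.i.d. structure.

Section 2 states four lemmas. Section 3 gives the main theorems, Section 4 gives numerical values, and Section 5 concludes. All proofs are in the appendices.

## 2. Convex tests and their asymptotic properties

A test is a measurable function of the observations with values in $[0,1]$. We write $\gamma_\Sigma=N(0,\Sigma)$ and $\gamma=\gamma_{\mathrm I}$. Expectations for i.i.d. samples from $P$ and $\gamma_\Sigma$ are $E_P$ and $E_\Sigma$. Put
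$$C_n=\sum_{t\le n}X_tX_t',\qquad \xi(A,x)=x'Ax-\mathrm{tr}A .$$

**Assumption 1:** $n\to\infty$ and $p/n\to c\in[0,\infty)$.

**Assumption 2:** Under the null hypothesis the observations are i.i.d. from an arbitrary member of $\mathcal P=\{P:E_PXX'\preceq\mathrm I_p\}$.

**Assumption 3:** Power is evaluated at $\gamma_\Sigma$ with $\Sigma\succeq \mathrm I_p$.

The class $\mathcal P$ contains every population satisfying (2). We call
$$\mathrm{lev}(\psi)=\sup_{P\in\mathcal P}E_P\psi$$
the *universal level* of $\psi$. Assumption 3 restricts neither the rank, the size nor the eigenvectors of $\Sigma-\mathrm I_p$.

A *convex test* is a function $\chi=f\circ L$ on positive semidefinite matrices, where $f:\mathbb R\to[0,1]$ is nondecreasing, and $L$ is convex and nondecreasing for $\preceq$. For a prior $\pi$ on matrices $D\succeq0$, let $Q$ be the law obtained by drawing $D\sim\pi$ and then sampling from $\gamma_{\mathrm I+D}$. Its likelihood ratio for $n$ observations is
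$$L_n=\int\det(\mathrm I+D)^{-n/2}\exp\Big(\tfrac12\mathrm{tr}\big[\{\mathrm I-(\mathrm I+D)^{-1}\}C_n\big]\Big)\pi(dD).\tag{4}$$
Thus $f(L_n)$ is a convex test evaluated at $C_n$.

**Lemma 2.1:** *Let $\chi$ be a convex test, $G$ a $p\times b$ standard normal matrix, and $U\succeq0$ a random matrix independent of $G$. Then $g(x)=E\chi(U+xx'+GG')$ can be written as*
$$g(x)=E_{\mathrm I}g+\xi(A,x)+\rho(x),$$
*where $A\succeq0$, $\|A\|_F^2\le1/(2b)$, $E_{\mathrm I}\rho=0$ and $E_{\mathrm I}\rho^2\le3/b^2$.*

After smoothing by $b$ artificial observations, one observation therefore acts almost through a quadratic form, in any dimension. This form has nonpositive mean under every $P\in\mathcal P$.

**Lemma 2.2:** *Let $p=O(N)$, let $v_1,\dots,v_N\ge0$ satisfy $\max v_t=O(1/N)$, and put $\delta=\sum v_t$. Uniformly over permutation-symmetric tests $\varphi$, the mean of $\varphi$ under $\bigotimes_t\gamma_{(1+v_t)\mathrm I}$ is $E_{(1+\delta/N)\mathrm I}\varphi+o(1)$.*

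The next lemma is the central one. It reduces the whole class $\mathcal P$ to a one-parameter family of normal laws.

**Lemma 2.3:** *Let $p=O(n)$ and $N=n+b$, where $\kappa n\le b\le n$ for a fixed $\kappa>0$. Let $\chi_n$ be convex tests, and let $a\in[0,1]$ satisfy*
$$\limsup_n e^{-\delta_n}E_{(1+\delta_n/N)\mathrm I}\,\chi_n(C_N)\le a\tag{5}$$
*for every bounded sequence $\delta_n\ge0$. Put $F=E_G\,\chi_n(C_n+GG')$, with $G$ as in Lemma 2.1. Then for each $\varepsilon\in(0,1)$ there are tests $\psi_n$ of $N$ observations with*
$$E_{\mathrm I}|\psi_n-F|\to0,\qquad \limsup_n\mathrm{lev}(\psi_n)\le a+6\varepsilon .$$

This preserves power where the likelihood ratio is bounded. The last lemma handles the remaining samples. Let $\mathcal S_K=\{D\succeq0:\mathrm{tr}D\le K\}$.

**Lemma 2.4:** *Fix $K\ge1$ and $\varepsilon,\kappa\in(0,1)$. There are $B$ and $n_0$ such that, for all $n\ge n_0$, all $p$ and all priors on $\mathcal S_K$, some test $\psi$ of $n+\lceil\kappa n\rceil$ observations satisfies*
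$$\mathrm{lev}(\psi)\le\varepsilon,\qquad E_Q\big[(1-\psi)\mathbf 1\{L_n>B\}\big]\le\varepsilon .$$

## 3. Test procedures

### 3.1. *Obstructions for sphericity and identity*

**Theorem 3.1:** *Let $\psi$ be a test of $n$ observations.*

*(i) If $E_P\psi\le\alpha$ for every centered $P$ satisfying (1), then $E_P\psi\le\alpha$ for every centered $P$ with finite covariance.*

*(ii) If $E_P\psi\le\alpha$ for every centered $P$ satisfying (2), then $E_\Sigma\psi\le\alpha\max(1,\|\Sigma\|)^n$ for every $\Sigma$.*

Sphericity therefore cannot be tested without assumptions. Identity cannot be tested against $\Sigma\preceq\mathrm I_p$, which motivates Assumption 3. Part (ii) also bounds the power at $(1+\delta/n)\mathrm I_p$ by $\alpha e^\delta$. Our main theorem shows that this bound alone determines the worst-case price of universal validity.

### 3.2. *Tests for identity*

Define
$$\Psi_c(\alpha)=\sup_{\delta\ge0}\ e^{-\delta}\,\overline\Phi\big(z_\alpha-\delta\sqrt{c/2}\big).\tag{6}$$

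**Theorem 3.2:** *Under Assumptions 1–3, fix $\alpha\in(0,1)$.*

*(i) Let $\varphi_n$ be any tests of $n$ observations with $E_{\mathrm I}\varphi_n\le\alpha$. There are tests $\psi_n$ of $n+o(n)$ observations such that $\mathrm{lev}(\psi_n)\le\Psi_c(\alpha)$ for every $n$, and*
$$\liminf_{n\to\infty}\ \inf_{\Sigma\succeq\mathrm I_p}\big(E_\Sigma\psi_n-E_\Sigma\varphi_n\big)\ge0.\tag{7}$$

*(ii) Let $\varphi_n$ be the test of normal size $\alpha$ that rejects for large $\mathrm{tr}\,C_n$. Any tests $\psi_n$ of $n+o(n)$ observations satisfying (7) have $\liminf_n\sup_PE_P\psi_n\ge\Psi_c(\alpha)$, even when $P$ ranges only over centered laws with covariance $\mathrm I_p$.*

The hazard function $\Phi'/\overline\Phi$ increases from $0$ to $\infty$. For $c>0$, let $y_c$ be the point where it equals $\sqrt{2/c}$. Differentiating the logarithm in (6) gives
$$\Psi_c(\alpha)=\begin{cases}\alpha,&c\le c^*(\alpha),\\[2pt] \overline\Phi(y_c)\exp\{-\sqrt{2/c}\,(z_\alpha-y_c)\}>\alpha,&c>c^*(\alpha).\end{cases}\tag{8}$$
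This yields the criterion (3). It also shows that $\Psi_c(\alpha)\to0$ as $\alpha\to0$, which has the following consequence.

**Corollary 3.1:** *Under Assumption 1, let $\Theta_n$ be any sets of matrices $\Sigma\succeq\mathrm I_p$. Suppose that some tests of $n$ observations have normal size tending to $0$ and power tending to $1$ uniformly on $\Theta_n$. Then some tests of $n+o(n)$ observations have universal level tending to $0$ and power tending to $1$ uniformly on $\Theta_n$. This implication is false if $p/n\to\infty$.*

In proportional dimension, the sample size needed for consistent detection of such normal alternatives is thus unchanged to first order when the null is enlarged to $\mathcal P$. This covers sparse and otherwise structured spikes, including classes whose detection boundary is unknown.

### 3.3. *The spiked covariance*

For a particular alternative the price can be smaller. Fix $0<h<\sqrt c$, and set
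$$\sigma_h^2=-\tfrac12\log(1-h^2/c),\qquad c_h=\frac{h^2}{2\sigma_h^2}<c .$$
Over tests of exactly $n$ observations, let
$$\beta_n=\sup_{\mathrm{lev}(\psi)\le\alpha}\ \inf_{|u|=1}E_{\mathrm I+huu'}\psi .$$
With a normal null, the corresponding limit is the envelope $\overline\Phi(z_\alpha-\sigma_h)$ of Onatski et al. (2013).

**Theorem 3.3:** *Under Assumptions 1–3, let $\alpha\in(0,1)$ and $0<h<\sqrt c$. If $c_h\le c^*(\alpha)$, then $\beta_n\to\overline\Phi(z_\alpha-\sigma_h)$. If $c_h>c^*(\alpha)$, then $\limsup\beta_n<\overline\Phi(z_\alpha-\sigma_h)$.*

## 4. Numerical values

The critical ratios at $\alpha=0.01$, $0.05$ and $0.10$ are $0.282$, $0.470$ and $0.649$. Table 1 evaluates (8), including at the four ratios simulated by Yuan et al. (2021).

Table 1. Universal level needed to match every normal-theory test of size $0.05$

| $c$ | $\le0.470$ | $1$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|
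| $\Psi_c(0.05)$ | 0.050 | 0.064 | 0.100 | 0.181 | 0.266 |

Since $c_h\to0$ as $h\uparrow\sqrt c$, some subcritical spikes carry no price at any ratio $c$. For $c=1$ and $\alpha=0.05$, this holds when $h$ exceeds about $0.91$.

## 5. Concluding remarks

Against normal alternatives $\Sigma\succeq\mathrm I_p$, and up to $o(n)$ observations, normality of the null is worth exactly the change of level from $\alpha$ to $\Psi_c(\alpha)$ in the worst case. The level guarantee needs no independence between coordinates and no moments beyond the second.

We make no claim about power at non-normal alternatives. The construction uses a minimax argument and examines a superpolynomial number of subsamples. An efficient construction, and the limit of $\beta_n$ when $c_h>c^*(\alpha)$, remain open.

## Appendix A. Preliminary results

*Hermite components.* Let $g_j$ be the component of degree $j$ of $g\in L^2(\gamma)$. If $X,Y$ are jointly normal with law $\gamma$ and $EXY'=s\mathrm I$, Mehler's formula gives $Eg_j(X)g_j(Y)=s^j\|g_j\|^2$.

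*Anderson's inequality* (Anderson (1955)). A symmetric convex set $\mathcal C$ satisfies $\gamma(\mathcal C+v)\le\gamma(\mathcal C)$ for every $v$.

*Quadratic forms* (Laurent and Massart (2000), Lemma 1). For $A\succeq0$, $X\sim\gamma$ and $u>0$,
$$\Pr\{\xi(A,X)<-2\|A\|_F\sqrt u\}\le e^{-u},\qquad \Pr\{\xi(A,X)>2\|A\|_F(\sqrt u+u)\}\le e^{-u}.\tag{A1}$$

*Likelihood ratios.* For $D\succeq0$, the density $\ell_D=d\gamma_{\mathrm I+D}/d\gamma$ equals $E\exp(s'x-|s|^2/2)$ with $s\sim N(0,D)$. Hence, for $A\succeq0$ with all eigenvalues of $DA$ below $1$,
$$E_{\mathrm I}[\ell_D\ell_A]=\det(\mathrm I-DA)^{-1/2}.\tag{A2}$$
Under $\gamma$, the sequence (4) is a martingale, so $e^{-L_t}$ is a submartingale in $[0,1]$. Expanding the square gives, for $s<t$,
$$E_{\mathrm I}(e^{-L_t}-e^{-L_s})^2\le E_{\mathrm I}e^{-2L_t}-E_{\mathrm I}e^{-2L_s}.\tag{A3}$$

*The trace test.* With $N$ observations, the most powerful test of $\gamma$ against $\gamma_{(1+\delta/N)\mathrm I}$ rejects for large $\mathrm{tr}\,C_N$, a scaled $\chi^2_{pN}$ variable. For bounded $\delta\ge0$ and $p=O(N)$, its power at size $\alpha$ is
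$$\overline\Phi\big(z_\alpha-\delta\sqrt{p/(2N)}\big)+o(1).\tag{A4}$$

*One spike* (Onatski et al. (2013)). Let $D=huu'$ with $u$ uniform on the sphere and $0<h<\sqrt c$. Under $\gamma$, $\log L_n$ converges to $N(-\sigma_h^2/2,\sigma_h^2)$. Up to a constant and an $o_P(1)$ term, it is a linear spectral statistic of $C_n/n$ whose test function is analytic near the limiting spectrum. By Bai and Silverstein (2004), it is jointly asymptotically normal with $\mathrm{tr}\,C_n/n-p$.

## Appendix B. Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** Let $Y$ be a $p\times(b+1)$ standard normal matrix and $H(Y)=E_U\chi(U+YY')$. This function is invariant under right multiplication by orthogonal matrices. Hence $E[H\mid Y\theta]=g(Y\theta)$ for every unit vector $\theta$, and
$$\|g_j\|^2=E[H_j(Y)g_j(Y\theta)].$$
Average over uniform $\theta$, and apply the Cauchy–Schwarz inequality and Mehler's formula. This gives
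$$\|g_j\|^2\le\|H_j\|\,\|g_j\|\,(E\theta_1^j)^{1/2}.$$
Now $E\theta_1^j$ vanishes for odd $j$, is at most $1/b$ for $j=2$, and is at most $3/b^2$ for even $j\ge4$. Also $\sum_j\|H_j\|^2\le1$. Writing $g_2=\xi(A,\cdot)$ with $A$ symmetric, so that $\|g_2\|^2=2\|A\|_F^2$, we obtain both norm bounds.

For fixed $U$ and $G$, the sublevel sets of $x\mapsto\chi(U+xx'+GG')$ are convex and symmetric. By Anderson's inequality, $s\mapsto E_{\mathrm I}g(X+sv)$ is smallest at $s=0$. Its second derivative there is $2v'Av$, so $A\succeq0$. ∎

**Lemma 2.2.** Let $\bar\Lambda$ be the density of $\bigotimes_t\gamma_{(1+v_t)\mathrm I}$ relative to $\gamma^{\otimes N}$, averaged over permutations of the $v_t$. Let $\Lambda$ be the density when all $v_t$ equal $\delta/N$. By symmetry it suffices to prove $E_{\mathrm I}(\bar\Lambda-\Lambda)^2\to0$.

By (A2), with $\tau$ a uniform permutation,
$$E_{\mathrm I}\bar\Lambda^2=E_\tau\exp\Big(\frac p2\sum_tv_tv_{\tau(t)}+o(1)\Big).$$
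The leading term in the exponent is bounded, has mean $p\delta^2/(2N)$, and has variance $O(1/N)$. So $E_{\mathrm I}\bar\Lambda^2=e^{p\delta^2/(2N)}+o(1)$. Formula (A2) gives the same expression for $E_{\mathrm I}\bar\Lambda\Lambda$ and $E_{\mathrm I}\Lambda^2$. ∎

## Appendix C. Proof of Lemma 2.3

We replicate $F$ by quadratic bets, and decline to reject whenever an observation is anomalous for a bet. A population that produces anomalies at rate $q$ can inflate the covariance of its other observations by about $1+q$, at the cost of a factor $1-q$ per observation. The difficulty is that $q$ may depend on the past. Step 3 shows that, once anomalies are also checked against subsamples, this dependence gives no advantage.

Choose integers $R,m\ge1$ with $e^{-R\kappa/2}\le\varepsilon$ and $(R+2)/m\le\varepsilon$. Put $t_i=\lfloor in/m\rfloor$ and
$$\mathcal D=\{1/m,2/m,\dots,R+1/m\}^m .$$
For $\delta\in\mathcal D$, let $\bar\delta=m^{-1}\sum_i\delta_i$, and let $v_t=\delta_i/n$ for $t_{i-1}<t\le t_i$. Throughout, $n$ is large, and all $o(1)$ terms are uniform in $P\in\mathcal P$.

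**Step 1: replication.** For $\delta\in\mathcal D$ and $0\le t\le n$, define
$$M_t^\delta=E_{Y,G}\,\chi_n\Big(C_t+\sum_{t<s\le n}Y_sY_s'+GG'\Big),$$
with independent $Y_s\sim\gamma_{(1+v_s)\mathrm I}$. Then $M_t^\delta\in[0,1]$ and $M_n^\delta=F$. Since $\sum v_t=\bar\delta+o(1)$, Lemma 2.2 and (5) give
$$M_0^\delta\le ae^{\bar\delta}+o(1).\tag{C1}$$

For every history, Lemma 2.1 writes
$$M_t^\delta=\mu_t+\xi(A_t^\delta,X_t)+\rho_t(X_t),$$
where $\mu_t$, $A_t^\delta\succeq0$ and $\rho_t$ depend on $X_1,\dots,X_{t-1}$. Integrating $X_t$ against $\gamma_{(1+v_t)\mathrm I}$ gives
$$M_{t-1}^\delta=\mu_t+v_t\,\mathrm{tr}A_t^\delta+E_{(1+v_t)\mathrm I}\rho_t .$$
By (A2) and Cauchy–Schwarz, the last term has modulus at most
$$\frac{\sqrt3}{b}\big\{(1-v_t^2)^{-p/2}-1\big\}^{1/2}=O(n^{-3/2}).$$
Put
$$H_t^\delta=M_0^\delta+\sum_{s\le t}\big\{\xi(A_s^\delta,X_s)-v_s\,\mathrm{tr}A_s^\delta\big\}.$$
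Then $M_t^\delta-H_t^\delta=\sum_{s\le t}\rho_s(X_s)+O(n^{-1/2})$. Under $\gamma$ the sum is a martingale with variance at most $3n/b^2$. Doob's inequality gives
$$\max_{t,\delta}|M_t^\delta-H_t^\delta|\to0\quad\text{in probability under }\gamma.\tag{C2}$$

**Step 2: the test.** For a sequence $y$ of $k<n$ vectors, let $A_{k+1}^\delta(y)$ be the matrix above for the history $y$. Define
$$\mathcal B(y)=\{x:\ \xi(A_{k+1}^\delta(y),x)<-n^{-1/20}\text{ for some }\delta\in\mathcal D\}.$$
For longer sequences set $\mathcal B(y)=\emptyset$.

Let $r=\lceil n^{2/3}\rceil$ and $J=\lceil\log n\rceil$. For $0\le j\le J$, let $\mathcal B_t^j$ be the union of $\mathcal B(y)$ over all $y$ obtained by deleting at most $jr$ entries from a possibly empty initial segment of $(X_1,\dots,X_{t-1})$. These sets increase in both $t$ and $j$. For $t\le n$, also define
$$\mathcal U_t=\{x:\ |\xi(A_t^\delta,x)|>n^{-2/5}\text{ for some }\delta\in\mathcal D\}.$$

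Set $\psi_n=F$ if the following three conditions hold, and $\psi_n=0$ otherwise:

(a) $X_t\notin\mathcal B_t^J$ for all $t\le N$;

(b) $X_t\notin\mathcal U_s$ for all $t\le N$ and $s\le\min(t,n)$;

(c) $|M_t^\delta-H_t^\delta|\le\varepsilon$ for all $t\le n$ and $\delta\in\mathcal D$.

By (A1), $\gamma(\mathcal B(y))\le|\mathcal D|\exp(-\kappa n^{9/10}/2)$. Each $\mathcal B_t^J$ with $t\le N$ is a union of $\exp\{O(n^{2/3}\log^2n)\}$ such sets. Likewise $\gamma(\mathcal U_t)\le2|\mathcal D|\exp(-c_1n^{1/10})$ for a constant $c_1>0$. With (C2), this shows that (a)–(c) hold with probability tending to one under $\gamma$. Hence $E_{\mathrm I}|\psi_n-F|\to0$.

**Step 3: anomaly rates are nearly uncorrelated with martingales having small steps.** Fix $P\in\mathcal P$, and extend the sample to an infinite i.i.d. sequence $X$. Put $q_t^j=P(\mathcal B_t^j)$, which depends only on $X_1,\dots,X_{t-1}$, and put $N_j=n+jr$. Define $Z^j=(Z_0^j,\dots,Z_m^j)$ by
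$$Z_0^j=\mathbf 1\{X_t\in\mathcal B_t^j\text{ for some }t\le N_j\},\qquad Z_i^j=\min(nq^j_{t_i+jr},R)\quad(1\le i\le m).$$
Every coordinate is nondecreasing in $j$ and bounded by $R$. We may therefore fix $j<J$, depending on $P$, such that
$$E\|Z^{j+1}-Z^j\|_1\le(m+1)R/J.\tag{C3}$$

*Claim.* Let $(W_t)_{t\le n}$ be a martingale of the sample, with constant $W_0$, $|W_t-W_0|\le2$ and $|W_t-W_{t-1}|\le2n^{-2/5}$. For each fixed Lipschitz function $g$ on $[0,1]\times[0,R]^m$,
$$E[(W_n-W_0)g(Z^j)]=o(1).\tag{C4}$$

To prove it, first let $\tilde X_t=X_{\tau(t)}$ be any subsequence with at most $r$ deletions. The definition of $\mathcal B_t^j$ gives
$$\mathcal B_t^j(\tilde X)\subset\mathcal B_{\tau(t)}^{j+1}(X)\subset\mathcal B_{t+r}^{j+1}(X).$$
Consequently, coordinate by coordinate,
$$Z^j(\tilde X)\le Z^{j+1}(X).\tag{C5}$$

For either sign, $\Lambda_t=1\pm(W_t-W_0)/4$ is a martingale with $\Lambda_0=1$, $\Lambda_t\ge1/2$ and $\Lambda_t/\Lambda_{t-1}\le1+n^{-2/5}$. Extract a subsequence $\tilde X$ from $X$ by rejection sampling. After $t-1<n$ acceptances, accept the next observation $x$ with probability
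$$\frac{\Lambda_t(\tilde X_1,\dots,\tilde X_{t-1},x)}{(1+n^{-2/5})\,\Lambda_{t-1}(\tilde X_1,\dots,\tilde X_{t-1})}.$$
After $n$ acceptances, accept everything. Then $\tilde X$ has density $\Lambda_n$ with respect to the law of $X$. The expected number of deletions is $n^{3/5}$, so (C5) holds with probability at least $1-n^{-1/15}$.

If $g$ is coordinatewise nondecreasing, (C5) and (C3) yield
$$E[\Lambda_ng(Z^j)]\le Eg(Z^{j+1})+o(1)\le Eg(Z^j)+o(1).$$
Using both signs gives (C4) for such $g$. A general Lipschitz function becomes nondecreasing after adding a large multiple of the sum of its arguments. It is thus a difference of two nondecreasing Lipschitz functions, and the claim follows.

**Step 4: domination of the test.** From now on omit the index $j$ on $q_t$ and $Z$, and put $u_t=P(\mathcal U_t)$. Let $\zeta_t^\delta$ be $\xi_t=\xi(A_t^\delta,X_t)$ clipped to $[-n^{-2/5},n^{-2/5}]$. Write $E_{t-1}$ for conditional expectation given the past.

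Since $A_t^\delta\succeq0$ and $P\in\mathcal P$, we have $E_{t-1}\xi_t\le0$. The difference $\zeta_t^\delta-\xi_t$ vanishes when $X_t\notin\mathcal U_t$. It is at most $n^{-1/20}$ when $X_t\notin\mathcal B_t^j$, and it never exceeds $\mathrm{tr}A_t^\delta$. Therefore
$$E_{t-1}\zeta_t^\delta\le q_t\,\mathrm{tr}A_t^\delta+n^{-1/20}u_t.\tag{C6}$$

Let $W^\delta$ be the martingale
$$M_0^\delta+3\varepsilon+\sum_{s\le t}(\zeta_s^\delta-E_{s-1}\zeta_s^\delta),\tag{C7}$$
stopped at the first $t\ge0$ at which it lies outside $(\varepsilon/2,1)$. It is nonnegative and satisfies the conditions of the claim.

For $z\in[0,R]^m$, the Lipschitz functions
$$w_\delta(z)=\prod_{i=1}^m\big(1-|m(z_i-\delta_i)+1|\big)_+,\qquad\delta\in\mathcal D,$$
sum to one. Moreover $w_\delta(z)>0$ implies $z_i<\delta_i<z_i+2/m$ for all $i$. Take $z=(Z_1,\dots,Z_m)$.

Let $\mathcal E$ be the event that $q_{N_j}\le R/n$ and $\max_tu_t\le R/n$. It is determined by the first $N_J$ observations. Outside $\mathcal E$, conditions (a) and (b) require the remaining $N-N_J\ge\kappa n/2$ observations to avoid a set of probability above $R/n$. Hence
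$$E[\psi_n\mathbf 1_{\mathcal E^c}]\le e^{-R\kappa/2}\le\varepsilon.\tag{C8}$$

Suppose now that $\mathcal E$ and (a)–(c) hold, and that $w_\delta(z)>0$. Then $Z_0=0$, no clipping occurs, and $q_t\le z_i/n\le v_t$ for $t_{i-1}<t\le t_i$. By (C6) and (c), the process (C7) is at all times at least
$$H_t^\delta+3\varepsilon-Rn^{-1/20}\ge M_t^\delta+\varepsilon .$$
It is therefore never stopped from below, and $W_n^\delta\ge\min(1,F+\varepsilon)\ge F$. We conclude that
$$\psi_n\mathbf 1_{\mathcal E}\le\sum_{\delta\in\mathcal D}W_n^\delta\,(1-Z_0)\,w_\delta(z).\tag{C9}$$

**Step 5: the level.** Take expectations in (C9), and use (C4), (C1) and (C8). With $\bar z=m^{-1}\sum_iz_i$, we obtain
$$E_P\psi_n\le4\varepsilon+ae^{2/m}E[(1-Z_0)e^{\bar z}]+o(1).$$
Because $(1-q)e^q\le1$, successive conditioning gives
$$E\Big[(1-Z_0)\exp\Big(\sum_{t\le N_j}q_t\Big)\Big]\le1 .$$
Since $q_t$ is nondecreasing,
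$$\sum_{t\le N_j}q_t\ge\sum_{i=1}^{m-1}\frac{t_{i+1}-t_i}{n}z_i\ge\bar z-\frac Rm-o(1).$$
Thus
$$E_P\psi_n\le4\varepsilon+ae^{(R+2)/m}+o(1)\le a+6\varepsilon+o(1),$$
uniformly in $P$. ∎

## Appendix D. Proof of Lemma 2.4

Put $K_1=2(1+K)^2+K^2$ and $\lambda=1/(8K_1K^2)$. For $A,D\in\mathcal S_K$ we have $\lambda\xi(A,x)\ge-1/2$. Under $\gamma_{\mathrm I+D}$, the variable $\xi(A,X)$ has mean $\mathrm{tr}AD$ and second moment at most $K_1\|A\|_F^2$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,
$$E_{\mathrm I+D}\{1+\lambda\xi(A,X)\}^{-1}\le1-\lambda\,\mathrm{tr}AD+\frac{\lambda\|A\|_F^2}{4K^2}.\tag{D1}$$

Let $\pi_t$ be the posterior given $X_1,\dots,X_{t-1}$, and let $D_t$ be its mean. Put $V_t=\sum_{s\le t}\|D_s\|_F^2$ and
$$T_1=\prod_{t\le n}\{1+\lambda\xi(D_t,X_t)\},\qquad T_2=\frac1n\sum_{t\le n}\int\prod_{s=n+1}^{n+\lceil\kappa n\rceil}\{1+\lambda\xi(A,X_s)\}\,\pi_t(dA).$$
Both statistics are positive and have mean at most one under every $P\in\mathcal P$. So $\psi=\mathbf 1\{T_1+T_2\ge2/\varepsilon\}$ has universal level at most $\varepsilon$. We now work under $Q$, with $D$ the matrix drawn from the prior.

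**Large $V_n$.** Averaging (D1) over the posterior gives $E_Q[T_1^{-1}e^{\lambda V_n/2}]\le1$. Hence there is $v=v(K,\varepsilon)$ such that
$$Q(\psi=0,\ V_n>v)\le\varepsilon/4.\tag{D2}$$

**Posterior mass near $D$.** Let $\mathcal N=\{A\in\mathcal S_K:\mathrm{tr}AD>1/2\}$ and $\theta=\lambda\kappa/8$. For $A\in\mathcal N$, the right side of (D1) is at most $e^{-\lambda/4}$. If $\pi_t(\mathcal N)\ge e^{-\theta n}$ for some $t\le n$, Jensen's inequality gives
$$E_Q[T_2^{-1}\mid D,X_1,\dots,X_n]\le ne^{\theta n}e^{-\lambda\kappa n/4}=ne^{-\theta n}.$$
Therefore
$$Q\big(\psi=0,\ \max_{t\le n}\pi_t(\mathcal N)\ge e^{-\theta n}\big)=o(1).\tag{D3}$$

**The remaining samples.** Write $L_n=\prod_{t\le n}(r_t'+r_t'')$, where $r_t'$ and $r_t''$ are the integrals of $\ell_A(X_t)\pi_t(dA)$ over $\mathcal N^c$ and $\mathcal N$.

A normal integral gives $E_{\mathrm I}\ell_D^{1+1/(2K)}\le\det(\mathrm I-D/(2K))^{-1/2}\le\sqrt2$. By Hölder's inequality, $\gamma_{\mathrm I+D}(\mathcal C)\le\sqrt2\,\gamma(\mathcal C)^{1/(2K+1)}$ for every Borel set $\mathcal C$. When $\pi_t(\mathcal N)<e^{-\theta n}$, the set of values of $X_t$ with $r_t''>1/n$ has $\gamma$-measure at most $ne^{-\theta n}$. Thus
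$$Q\big(\pi_t(\mathcal N)<e^{-\theta n}\text{ and }r_t''>1/n\text{ for some }t\le n\big)=o(1).\tag{D4}$$

For $A\notin\mathcal N$, (A2) gives $E_{\mathrm I+D}\ell_A\le(1-\mathrm{tr}AD)^{-1/2}\le1+\mathrm{tr}AD$. Conditioning on $D$ and the past, we find
$$E_Q\prod_{t\le n}(r_t'+1/n)\exp(-\mathrm{tr}DD_t-1/n)\le1 .$$
Also, $V_t$ is determined by $X_1,\dots,X_{t-1}$, so
$$E_Q\sum_{t\le n}\mathrm{tr}(DD_t)\mathbf 1\{V_t\le v\}=E_Q\sum_{t\le n}\|D_t\|_F^2\mathbf 1\{V_t\le v\}\le v .$$
Both random quantities are nonnegative. By Markov's inequality they are at most $8/\varepsilon$ and $8v/\varepsilon$, except with total probability $\varepsilon/4$.

Combine this with (D2)–(D4). Outside an event of probability $\varepsilon/2+o(1)$, the equality $\psi=0$ implies
$$L_n\le B:=(8/\varepsilon)\exp(1+8v/\varepsilon).$$
None of the error terms depends on $p$ or $\pi$. ∎

## Appendix E. Proof of Theorem 3.1

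For (i), let $P$ be centered with covariance $\Sigma$, and take $\sigma^2>\|\Sigma\|$ and $0<w<1$. The mixture
$$wP+(1-w)N\big(0,(\sigma^2\mathrm I-w\Sigma)/(1-w)\big)$$
has covariance $\sigma^2\mathrm I$. All $n$ observations come from its first component with probability $w^n$, so $w^nE_P\psi\le\alpha$. Let $w\uparrow1$.

For (ii), use the same mixture with $P=\gamma_\Sigma$ and $\sigma=1$, and let $w\uparrow1/\max(1,\|\Sigma\|)$. ∎

## Appendix F. Proofs of Theorem 3.2 and Corollary 3.1

**Theorem 3.2(i).** We may assume $c>0$. If $c=0$, append independent standard normal coordinates until the limiting ratio is $c^*(\alpha)$, and finally average the resulting test over them. This preserves Assumptions 2 and 3, and $\Psi_{c^*(\alpha)}(\alpha)=\alpha$. Fix $\varepsilon,\eta\in(0,1)$.

*Step 1: large trace.* The test
$$\psi^{(0)}=\mathbf 1\Big\{\prod_{t\le n}(1+Y_t/2)\ge1/\varepsilon\Big\},\qquad Y_t=|X_t|^2/p-1,$$
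has universal level at most $\varepsilon$. Under $\gamma_{\mathrm I+D}$ with $D\succeq0$ and $\mathrm{tr}D=K$, we have $EY_t=K/p$, and $EY_t^2\le3/p$ for large $n$. The logarithm of the product is at least $\sum Y_t/2-\sum Y_t^2/4$.

By the inequalities of Chebyshev and Markov, some $K=K(c,\varepsilon)\ge1$ makes the power at least $1-\varepsilon$ for large $n$. The same holds when $\mathrm{tr}D>K$, because $|X_t|^2$ increases stochastically with the eigenvalues of $D$.

*Step 2: one prior.* Let $\pi$ be any prior on $\mathcal S_K$, possibly depending on $n$. Let $B$ be given by Lemma 2.4 with $\kappa=\eta$. For $0\le k\le1/\alpha$, the function
$$f_k(u)=\min\{1,(u-k)_+/\varepsilon\}$$
is Lipschitz in $e^{-u}$ with constant $K_2=e^{1+1/\alpha}/\varepsilon$. Choose an integer $J$ with $(B+1/\alpha)K_2/\sqrt J\le\varepsilon$. Put $b=\lfloor\eta n/J\rfloor$ and $n_j=n+jb$ for $0\le j\le J$.

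Summing (A3), we find $j<J$ such that
$$E_{\mathrm I}|f_k(L_{n_{j+1}})-f_k(L_{n_j})|\le K_2/\sqrt J\qquad\text{for all }k\in[0,1/\alpha].\tag{F1}$$
Let $k\ge0$ be the smallest number with $E_{\mathrm I}f_k(L_{n_{j+1}})\le\alpha$. Markov's inequality gives $k\le1/\alpha$. By continuity, either $k=0$ or this mean equals $\alpha$.

Put $\varphi^*=f_k(L_{n_j})$. Pointwise, $(\varphi_n-\varphi^*)(L_{n_j}-k)\le\varepsilon$. Taking means under $\gamma$ and using (F1), we get
$$E_Q\varphi_n-E_Q\varphi^*\le\varepsilon+K_2/(\alpha\sqrt J).\tag{F2}$$

Apply Lemma 2.3 to the convex test $f_k(L_{n_{j+1}})$, with sample sizes $n_j$ and $N=n_{j+1}$. By the Neyman–Pearson lemma and (A4), condition (5) holds with $a=\Psi_c(\alpha)$, since $N\ge n$. Here $F$ is the conditional mean of $f_k(L_{n_{j+1}})$ given the first $n_j$ observations. By (F1) and Jensen's inequality, the resulting test satisfies, for large $n$,
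$$\mathrm{lev}(\psi^{(1)})\le\Psi_c(\alpha)+7\varepsilon,\qquad E_{\mathrm I}|\psi^{(1)}-\varphi^*|\le K_2/\sqrt J+o(1).$$

Let $\psi^{(2)}$ be the test of Lemma 2.4 for the sample size $n_J$, and put $\psi=\max(\psi^{(1)},\psi^{(2)})$. Splitting according to whether $L_{n_J}\le B$ gives
$$E_Q\varphi^*-E_Q\psi\le B\,E_{\mathrm I}|\psi^{(1)}-\varphi^*|+\varepsilon .$$
Together with (F2), this proves that for large $n$,
$$\mathrm{lev}(\psi)\le\Psi_c(\alpha)+8\varepsilon,\qquad E_Q\psi\ge E_Q\varphi_n-4\varepsilon.\tag{F3}$$
The test uses at most $n^+=\lceil(1+\eta)^2n\rceil$ observations. The sequence of priors was arbitrary, so for all large $n$ a test satisfying (F3) exists for every prior on $\mathcal S_K$.

*Step 3: all alternatives at once.* For fixed $n$, the laws $\gamma_{\mathrm I+D}^{\otimes n^+}$ with $D\in\mathcal S_K$ form a compact set in total variation. Choose a finite $\varepsilon$-net, indexed by $D_1,\dots,D_d$. Consider the vectors
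$$\big(E_{\mathrm I+D_i}\psi-E_{\mathrm I+D_i}\varphi_n\big)_{i\le d},$$
where $\psi$ ranges over tests of $n^+$ observations with $\mathrm{lev}(\psi)\le\Psi_c(\alpha)+8\varepsilon$. They form a bounded convex set.

By (F3) and the minimax theorem, one such vector has all coordinates at least $-5\varepsilon$. The corresponding test loses at most $7\varepsilon$ in power on $\mathcal S_K$. Its maximum with $\psi^{(0)}$ loses at most $7\varepsilon$ on all $\Sigma\succeq\mathrm I$, and has universal level at most $\Psi_c(\alpha)+9\varepsilon$.

Multiplying by $\Psi_c(\alpha)/(\Psi_c(\alpha)+9\varepsilon)$ gives the required level, with a further loss of at most $9\varepsilon/\alpha$. Finally let $\varepsilon,\eta\to0$ sufficiently slowly with $n$, and use the zero test for the finitely many remaining $n$.

**Theorem 3.2(ii).** Suppose that $\psi_n$ uses $N=n+o(n)$ observations. For fixed $\delta\ge0$, Theorem 3.1(ii), (7) and (A4) give
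$$\sup_PE_P\psi_n\ge(1+\delta/n)^{-N}E_{(1+\delta/n)\mathrm I}\psi_n\ge e^{-\delta}\overline\Phi(z_\alpha-\delta\sqrt{c/2})-o(1).$$
Take the lower limit in $n$, and then the supremum over $\delta$. ∎

**Corollary 3.1.** Apply Theorem 3.2(i) for each fixed $\alpha$, let $\alpha\to0$ sufficiently slowly, and use (8).

If $p/n\to\infty$, take $\Theta_n=\{(1+\delta_n/n)\mathrm I\}$ with $\delta_n=(n/p)^{1/4}$. The trace statistic separates this alternative from $\gamma$, because $\delta_n\sqrt{p/n}\to\infty$. By Theorem 3.1(ii), any test $\psi$ of $O(n)$ observations has power at most $(1+o(1))\,\mathrm{lev}(\psi)$. ∎

## Appendix G. Proof of Theorem 3.3

Let $L_t$ and $Q$ correspond to $D=huu'$ with uniform $u$. Put
$$k=\exp(\sigma_hz_\alpha-\sigma_h^2/2),\qquad\varphi^*=\mathbf 1\{L_n>k\}.$$
By Appendix A, $L_n$ has a limit law with mean one, so it is uniformly integrable under $\gamma$. The size of $\varphi^*$ tends to $\alpha$, and its power tends to $\beta=\overline\Phi(z_\alpha-\sigma_h)$. The Neyman–Pearson lemma gives $\limsup\beta_n\le\beta$.

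Let $T=(\mathrm{tr}\,C_n/n-p)/\sqrt{2c}$. It converges to $N(0,1)$ under $\gamma$ and to $N(h/\sqrt{2c},1)$ under $Q$. By joint normality and Le Cam's third lemma, its limiting covariance with $\log L_n$ is $h/\sqrt{2c}$.

For bounded $\delta_n\ge0$, the log likelihood ratio of $(1+\delta_n/n)\mathrm I$ is $\delta_n\sqrt{c/2}\,T-\delta_n^2c/4+o_P(1)$. Under that law, the mean of the limit of $\log L_n$ therefore shifts by $\delta_nh/2$. This gives
$$E_{(1+\delta_n/n)\mathrm I}\varphi^*=\overline\Phi\big(z_\alpha-\delta_n\sqrt{c_h/2}\big)+o(1).\tag{G1}$$

**The case $c_h\le c^*(\alpha)$.** Fix $\varepsilon,\eta\in(0,1/2)$, and put $b=\lfloor\eta n\rfloor$. Apply Lemma 2.3, with sample sizes $n-b$ and $n$, to
$$\chi=\min\{1,(L_n-k)_+/\varepsilon\}\le\varphi^* .$$
By (G1) and (8) we may take $a=\alpha$. We obtain a test $\psi$ of $n$ observations with $\mathrm{lev}(\psi)\le\alpha+7\varepsilon$ for large $n$, and $E_{\mathrm I}|\psi-F|\to0$.

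The variable $F$ is the $L^2$ projection of $\chi$ onto functions of the first $n-b$ observations, and $\chi$ is Lipschitz in $e^{-L_n}$. Hence (A3) gives
$$E_{\mathrm I}(F-\chi)^2\le\varepsilon^{-2}e^{2k+2}\big(E_{\mathrm I}e^{-2L_n}-E_{\mathrm I}e^{-2L_{n-b}}\big).$$
The limit of the right side tends to zero with $\eta$, because $\sigma_h$ is continuous in $c$. By uniform integrability, $E_Q\psi\to\beta$ as $n\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$.

Average $\psi$ over a common rotation of all observations. This does not increase its universal level, and it makes the power equal to $E_Q\psi$ for every $u$. Multiplying by $\alpha/(\alpha+7\varepsilon)$ now shows $\liminf\beta_n\ge\beta$.

**The case $c_h>c^*(\alpha)$.** Suppose that, along a subsequence, $\mathrm{lev}(\psi_n)\le\alpha$ and $\liminf E_Q\psi_n\ge\beta$. Then
$$E_{\mathrm I}\big[|\varphi^*-\psi_n|\,|L_n-k|\big]=E_Q(\varphi^*-\psi_n)-kE_{\mathrm I}(\varphi^*-\psi_n)\le o(1).$$
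The limit law of $L_n$ has no atom at $k$, so $\varphi^*-\psi_n\to0$ in probability under $\gamma$. By contiguity, (G1) holds for $\psi_n$ as well. Theorem 3.1(ii) then gives $\Psi_{c_h}(\alpha)\le\alpha$, which contradicts (8). Therefore $\limsup\beta_n<\beta$. ∎
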